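# Dimension-free leakage bounds and extremal attacks for approximate quantum secret sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approximate quantum secret sharing, the reconstruction error is known to determine the order-½ Rényi capacity of the adversary's channel. We ask how much the adversary can learn by other measures, given only this error. We consider finite-dimensional schemes whose worst-case entanglement infidelity under optimal decoding is at most $\epsilon$. We prove that if the secret has $x\ge-\log(1-\epsilon)$ nats of mutual information with a message, then the adversary obtains at most $h(\epsilon)+\epsilon\log(e^x-1)$, where $h$ is the binary entropy. The bound contains no dimension, remains valid conditioned on quantum side information, and is attained whenever $e^x$ is an integer. Without side information it extends to all sandwiched Rényi orders $\alpha\ge\frac12$. For every secret dimension $q$, we deduce the exact maxima of the adversary's entanglement-assisted Rényi capacities and classical capacity, and of the quantum capacity when $\epsilon\ge(1-q^{-2})/2$. For $\epsilon\le\frac12$ the quantum capacity is at most $2\epsilon$ qubits, however large the secret. Finally, for classical messages without side information, the largest fraction of the information that can leak is $2\epsilon\log(1/\epsilon)+O(\epsilon)$.

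## I. Introduction

In quantum secret sharing (QSS), a dealer divides a quantum state among players so that authorised groups can recover it and other groups learn nothing [1]. If the scheme is noisy or under attack, both properties hold only approximately, and each controls the other [2, 3]. Ouyang, Goswami, Romero, Sanders, Hsieh and Tomamichel [4] expressed this as a statement about capacity. They showed that the optimal reconstruction infidelity is $1-e^{-\tilde C}$, where $\tilde C$ is the entanglement-assisted capacity of Rényi order ½ of the channel to the adversary. They left open the role of other capacities. Picozzi [5] has since shown that the optimal diamond-distance error equals the optimal infidelity.

Order ½ gives the smallest of the capacities considered in [4], so that result bounds the others from below. A dealer needs upper bounds. We therefore ask: *if the players can reconstruct with error $\epsilon$, how much of the information in the secret can reach the adversary, and which attack extracts the most?*

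The available answers are stated in terms of a dimension. For a $q$-dimensional secret, the quantum Fano inequality [6] bounds the adversary's entanglement-assisted capacity by $2[h(\epsilon)+\epsilon\log(q^2-1)]$. The factor 2 can be removed by combining [5] with the sharp continuity bound for conditional entropy [7], so we claim no novelty for that case. Sharp continuity bounds are also known for Rényi conditional entropies of orders in $[\frac12,1)$ [8]. Exact trade-offs are known for particular tasks, including eavesdropping on a random basis state [9], state estimation [10] and asymmetric cloning [11]. Approximate degradability [12, 13] bounds the adversary's quantum capacity, again with a factor $\log q$.

Here we show that the dimension can be replaced by the amount of information that the secret actually carries. The result is a nonlinear strong data-processing inequality for the adversary's channel, in the spirit of [14, 15]. Because it tolerates side information, it also controls regularised capacities, and no additivity question has to be settled.

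## II. Main result

All systems are finite-dimensional and logarithms are natural. We use the model of [4]. The secret $S$ has dimension $q\ge2$. For an authorised set $A$, the encoding $\mathcal E$ and the attack $\mathcal Z_A$ define the channel

$$\mathcal N_A=\operatorname{tr}_{\bar A}\circ\,\mathcal Z_A\circ\mathcal E .$$

The adversary holds the output $E$ of a complementary channel $\hat{\mathcal N}_A$. For $0<\epsilon<1$, we say that the scheme has *error at most $\epsilon$* if every authorised $A$ satisfies

$$\max_{\mathcal R}\ \min_{\psi}\ \langle\psi|\,(\mathcal R\circ\mathcal N_A\otimes\mathcal I)(|\psi\rangle\langle\psi|)\,|\psi\rangle\ \ge\ 1-\epsilon. \tag{1}$$

Here $\mathcal R$ ranges over decoding channels, which may depend on the attack, and $\psi$ over pure states of $S$ and a reference. The smallest such $\epsilon$ is $1-e^{-\tilde C}$ [4]. Our upper bounds use only (1), so they apply to any channel and any access structure. Our extremal examples exist for every threshold $(t,n)$ with $t\le n<2t$.

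The secret may be correlated with a message $M$ and with side information $G$, and both may be quantum. We write $H$ for entropy, $I(M:S|G)$ for conditional mutual information and $D$ for relative entropy. With $\widetilde D_\alpha$ the sandwiched Rényi divergence, put

$$\tilde I_\alpha(M:E)=\min_{\sigma_E}\widetilde D_\alpha(\rho_{ME}\,\|\,\rho_M\otimes\sigma_E),\qquad \tfrac12\le\alpha\le\infty .$$

Its maximum over inputs is the entanglement-assisted Rényi capacity $C_\alpha(\hat{\mathcal N}_A)$ of [4].

Define $\beta$ by $1/\alpha+1/\beta=2$, and let $x_\epsilon=-\log(1-\epsilon)$. Set $\varphi_\alpha(x)=x$ for $0\le x\le x_\epsilon$, and

$$\varphi_\alpha(x)=\frac1{1-\beta}\log\!\Big[(1-\epsilon)^\beta+\epsilon^\beta(e^x-1)^{1-\beta}\Big]\qquad(x\ge x_\epsilon). \tag{2}$$

This function is continuous and nondecreasing. The orders ½ and 1 are defined as limits. Thus $\varphi_{1/2}(x)=\min\{x,x_\epsilon\}$, and $\varphi:=\varphi_1$ is

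$$\varphi(x)=h(\epsilon)+\epsilon\log(e^x-1)\qquad(x\ge x_\epsilon). \tag{3}$$

**Theorem 1.** *Consider a scheme with error at most $\epsilon$ and any authorised set.*

*(i) For every state of $MSG$,*
$$I(M:E|G)\le\varphi\big(I(M:S|G)\big).$$

*(ii) For every state of $MS$ and every $\alpha\in[\frac12,\infty]$,*
$$\tilde I_\alpha(M:E)\le\varphi_\alpha\big(\tilde I_\alpha(M:S)\big).$$

*(iii) For every integer $k\ge1/(1-\epsilon)$, there are a scheme with $q=k$ and error exactly $\epsilon$, and a classical message with $\tilde I_\alpha(M:S)=\log k$, for which (ii) is an equality for all $\alpha$. The same example attains (i), with $G$ trivial.*

In particular, $I(M:E|G)\le\epsilon\,I(M:S|G)+h(\epsilon)$. Up to less than one bit, the adversary learns no more than by stealing the whole secret with probability $\epsilon$. At $\alpha=\frac12$, part (ii) reduces to data processing and the bound $\tilde C\le x_\epsilon$ of [4].

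Next, let $C_{\rm cl}$, $Q$ and $P$ be the unassisted classical, quantum and private capacities. They describe many independent runs of the scheme and attack, on secrets that may be entangled across runs.

**Theorem 2.** *For a scheme with error at most $\epsilon$ and any authorised set $A$,*

$$C_\alpha(\hat{\mathcal N}_A)\le\varphi_\alpha(2\log q)\qquad(\tfrac12\le\alpha\le\infty), \tag{4}$$

$$C_{\rm cl}(\hat{\mathcal N}_A)\le\varphi(\log q), \tag{5}$$

$$Q(\hat{\mathcal N}_A)\le\varphi(2\log q)-\log q\qquad\text{if }\epsilon\ge\tfrac12(1-q^{-2}). \tag{6}$$

*For every $q$ and every $\epsilon$ in the stated range, each bound is attained by a scheme with error at most $\epsilon$. Moreover, if $\epsilon\le\frac12$, then for every $q$,*

$$Q(\hat{\mathcal N}_A)\le h(\epsilon)-\tfrac12h(2\epsilon)\le2\epsilon\log2,\qquad P(\hat{\mathcal N}_A)\le2h(\epsilon)-h(2\epsilon). \tag{7}$$

The adversary's quantum capacity therefore has a threshold at $\epsilon=\frac12$. At that point its supremum over all dimensions is exactly one qubit. Above it, the maximum grows as $(2\epsilon-1)\log q$.

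For $x\le x_\epsilon$, Theorem 1 says no more than data processing. The next result covers such weak correlations when the message is classical.

**Theorem 3.** *For a scheme with error at most $\epsilon$, any authorised set $A$ and any states $\rho,\sigma$ of $S$,*

$$D\big(\hat{\mathcal N}_A(\rho)\,\|\,\hat{\mathcal N}_A(\sigma)\big)\le\eta\,D(\rho\|\sigma),\qquad\eta=2\epsilon\log(1/\epsilon)+40\epsilon. \tag{8}$$

*Hence $I(M:E)\le\eta\,I(M:S)$ for classical $M$. Neither inequality holds for all such schemes with a coefficient below $2\epsilon\log(1/\epsilon)$.*

Comparison with the trace-distance contraction coefficient [16] gives only $\eta=O(\sqrt\epsilon)$. The restriction to classical $M$ is necessary. The complement of every noisy qubit depolarising channel has positive coherent information [17], so some entangled input has $I(M:E)>\frac12I(M:S)$. We prove Theorem 3 in the Supplemental Material.

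*Proof of Theorem 1.* The first step is to choose a decoder whose residual error is a probabilistic mixture.

**Lemma 4.** *If (1) holds, there are channels $\mathcal R$ and $\mathcal X$ with*
$$\mathcal R\circ\mathcal N_A=(1-\epsilon)\,\mathcal I+\epsilon\,\mathcal X .$$

This is a variant of Picozzi's result [5], with a filter in place of his final unitary correction. The minimax step goes back to [2], and correcting a leading Kraus operator appears in [18].

To prove the lemma, let $\mathcal R_0$ be optimal in (1), and let $K_j$ be Kraus operators of $\mathcal R_0\circ\mathcal N_A$. An input with marginal $\rho$ on $S$ has fidelity $\sum_j|\operatorname{tr}\rho K_j|^2$. Therefore

$$\sqrt{1-\epsilon}\le\min_\rho\max_{\|c\|\le1}\operatorname{Re}\sum_jc_j\operatorname{tr}\rho K_j .$$

The objective is real-bilinear on compact convex sets. By the minimax theorem, there is one vector $c$ with $\|c\|\le1$ for which $K=\sum_jc_jK_j$ satisfies $\frac12(K+K^\dagger)\ge\sqrt{1-\epsilon}\,\mathbb 1$. Then $\|Kv\|\ge\sqrt{1-\epsilon}\,\|v\|$ for all $v$, so $L=\sqrt{1-\epsilon}\,K^{-1}$ exists and is a contraction.

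Let $\mathcal R$ be $\mathcal R_0$ followed by the channel with Kraus operators $L$ and $(\mathbb 1-L^\dagger L)^{1/2}$. Since $\|c\|\le1$, the map $\mathcal R_0\circ\mathcal N_A-K(\cdot)K^\dagger$ is completely positive. Since $LK=\sqrt{1-\epsilon}\,\mathbb 1$, so is $\mathcal R\circ\mathcal N_A-(1-\epsilon)\mathcal I$. This last map multiplies traces by $\epsilon$, which proves Lemma 4.

We now place the decoded channel in the family

$$\Lambda_u=(1-u)\,\mathcal I+u\,\mathcal X,\qquad0\le u\le1 .$$

Call its output $B$ and its complementary output $E_u$. We may take $E_\epsilon$ to consist of $E$ and the environment of the decoder. By data processing, it suffices to bound the information in $E_\epsilon$.

Nothing leaks at $u=0$, and no value of $u$ leaks more than the secret contains. We shall interpolate between $u=0$ and a value of $u$ *larger* than $\epsilon$. Purify the input by a system $R$, and let $\omega_u$ be the state of $MBR$ after $\Lambda_u$ acts. Then $\omega_u=(1-u)\omega_0+u\omega_1$.

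The second step proves (i). Put $\mathcal L(u)=I(M:E_u|G)$ and $x=I(M:S|G)$. The state of $MBE_uGR$ is pure, so

$$\mathcal L(u)=H(M|G)+H(\omega_u)-H(BR)_{\omega_u}. \tag{9}$$

We claim that $\mathcal L(u)-h(u)$ is convex. The term $H(M|G)$ is constant, and $-H(BR)_{\omega_u}$ is convex. For the remaining term, attach a flag $J$ and form the state $(1-u)|0\rangle\langle0|\otimes\omega_0+u|1\rangle\langle1|\otimes\omega_1$. It has

$$H(J|MBR)=h(u)+(1-u)H(\omega_0)+uH(\omega_1)-H(\omega_u).$$

Conditional entropy is concave in the state. Hence $H(\omega_u)-h(u)$ is convex, and the claim follows.

Since $\mathcal L(0)=0$ and $\mathcal L(u)\le x$, convexity gives

$$\mathcal L(\epsilon)\le h(\epsilon)+\frac\epsilon u\big(x-h(u)\big)\qquad(\epsilon\le u\le1).$$

Writing $\lambda=\epsilon/u$, we obtain, for every $\lambda\in[\epsilon,1]$,

$$I(M:E|G)\le\lambda\,I(M:S|G)+c_\lambda,\qquad c_\lambda=h(\epsilon)-\lambda\,h(\epsilon/\lambda). \tag{10}$$

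If $x\ge x_\epsilon$, choose $u=1-e^{-x}$. Then $x-h(u)=u\log(e^x-1)$, and the right side of (10) is (3). If $x\le x_\epsilon$, choose $\lambda=1$, for which $c_\lambda=0$. This proves (i).

The third step proves (ii), so $G$ is now trivial. By continuity in $\alpha$ we may assume $\alpha\notin\{\frac12,1,\infty\}$. Restrict $M$ to the support of $\rho_M$. We use the duality of Hayashi and Tomamichel [19]: for a pure state of $MEF$,

$$\tilde I_\alpha(M:E)=-\inf_{\tau}\widetilde D_\beta\big(\rho_{MF}\,\|\,\rho_M^{-1}\otimes\tau\big),$$

where the infimum may be taken over invertible states $\tau$ of $F$. With $F=BR$, this reads

$$\tilde I_\alpha(M:E_u)=\sup_\tau\frac1{1-\beta}\log\operatorname{tr}\big[(\Omega\,\omega_u\Omega)^\beta\big],\qquad\Omega=(\rho_M^{-1}\otimes\tau)^{\frac{1-\beta}{2\beta}}. \tag{11}$$

The following trace inequality takes the place of convexity. It is proved in the Supplemental Material.

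**Lemma 5.** *Let $W_0,W_1\ge0$ and $f(v)=\operatorname{tr}[(W_0+vW_1)^\beta]$. On $v>0$, the function $v^{-\beta}(f(v)-f(0))$ is nondecreasing if $0<\beta<1$ and nonincreasing if $\beta>1$.*

Let $x=\tilde I_\alpha(M:S)$ and $k=e^x$, which need not be an integer. By data processing we may assume $x\ge x_\epsilon$. Then $v_0:=\epsilon/(1-\epsilon)\le k-1$. Fix $\tau$ and take $W_i=\Omega\,\omega_i\Omega$. The trace in (11) equals $(1-u)^\beta f(u/(1-u))$.

Suppose $\beta<1$. The left side of (11) vanishes at $u=0$ and is at most $\log k$ at $u=1-1/k$. Hence

$$f(0)\le1,\qquad f(k-1)\le k. \tag{12}$$

With $\mu=(v_0/(k-1))^\beta\le1$, Lemma 5 gives

$$f(v_0)\le(1-\mu)f(0)+\mu f(k-1)\le1+v_0^\beta(k-1)^{1-\beta}. \tag{13}$$

After multiplying by $(1-\epsilon)^\beta$, we see that at $u=\epsilon$ the expression under the supremum in (11) is at most (2). If $\beta>1$, every inequality in (12) and (13) is reversed, and the negative factor $1/(1-\beta)$ leads to the same conclusion. Taking the supremum over $\tau$ proves (ii).

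The fourth step constructs extremal attacks. Start from an ideal $(t,n)$ scheme [1]. Let the adversary decode all the shares, apply a channel $\Lambda$ to the secret and encode again. Then $\mathcal N_A$ and $\Lambda$ are post-processings of one another, and so are their complements. It is therefore enough to exhibit $\Lambda$.

For an integer $k\ge1/(1-\epsilon)$, take

$$\Lambda(\rho)=\sum_{j=0}^{k-1}p_jU_j\rho U_j^\dagger,\qquad p=\Big(1-\epsilon,\tfrac\epsilon{k-1},\dots,\tfrac\epsilon{k-1}\Big),\qquad U_0=\mathbb 1 .$$

Its error is at most $\epsilon$. We use two instances.

- *Dephasing.* Here $k=q$, the $U_j$ are the powers of the clock operator, and $M$ is a classical copy of a uniformly random basis state. The purified input is $q^{-1/2}\sum_m|mmm\rangle_{MSR}$.
- *Depolarising.* Here $k=q^2$, the $U_j$ are the Weyl operators, $M$ is maximally entangled with $S$, and $R$ is trivial.

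In both cases $\tilde I_\alpha(M:S)=\log k$. The $U_j$ map the purified input to orthonormal vectors, so the output $\omega$ on $MBR$ has nonzero spectrum $p$. Also, $\rho_M^{-1}\otimes\omega_{BR}$ acts as the identity on the support of $\omega$. In (11), let $\tau$ tend to $\omega_{BR}$ through its mixtures with the maximally mixed state. This gives

$$\tilde I_\alpha(M:E)\ge\frac1{1-\beta}\log\sum_jp_j^\beta=\varphi_\alpha(\log k). \tag{14}$$

By (ii) and continuity, equality holds for every $\alpha$. At $\alpha=\frac12$ we get $\tilde C\ge x_\epsilon$, so the error is exactly $\epsilon$ by [4]. This proves (iii). $\square$

*Proof of Theorem 2.* Every state obeys $\rho_{MS}\le q^2\rho_M\otimes\mathbb 1/q$. Hence $\tilde I_\alpha(M:S)\le2\log q$, and (4) follows from Theorem 1(ii).

For the other bounds we compare with an erasure channel one use at a time, following [14]. Related quantum comparisons appear in [15, 20]. Let $Y$ be the output of the erasure channel that delivers $S$ with probability $\lambda$. Then $I(M:Y|G)=\lambda I(M:S|G)$, so (10) becomes

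$$I(M:EG)\le I(M:YG)+c_\lambda .$$

Take any state of $MS_1\cdots S_\ell$. Apply this inequality for $j=1,\dots,\ell$, with $G=Y_1\cdots Y_{j-1}E_{j+1}\cdots E_\ell$. We obtain

$$I(M:E^\ell)\le\mathbb E_T\,I(M:S_T)+\ell c_\lambda, \tag{15}$$

where the random set $T$ contains each index independently with probability $\lambda$.

The coding theorems [21] express each capacity as a limit of $1/\ell$ times a maximum over $\ell$-fold inputs. The maximised quantity is:

- $I(M:E^\ell)$ with $M$ classical, for $C_{\rm cl}$;
- $I(M:E^\ell)-H(M)$ with $MS^\ell$ pure, for $Q$;
- $I(M:E^\ell)-I(M:A^\ell)$ with $M$ classical, for $P$.

For classical $M$ we have $I(M:S_T)\le|T|\log q$. Hence

$$C_{\rm cl}\le\lambda\log q+c_\lambda. \tag{16}$$

For a pure input, $I(M:S_T)-H(M)=H(S_T)-H(S_{T^c})$. If $\lambda\ge\frac12$, we can choose a random subset $T'\subseteq T$ with the same distribution as $T^c$. Subadditivity gives $H(S_T)-H(S_{T'})\le|T\setminus T'|\log q$. Hence

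$$Q\le(2\lambda-1)\log q+c_\lambda\qquad(\lambda\ge\tfrac12). \tag{17}$$

Let $\lambda_k=\min\{1,\epsilon/(1-1/k)\}$. The computation after (10) shows that $\lambda_k\log k+c_{\lambda_k}=\varphi(\log k)$. Taking $k=q$ in (16) gives (5). Taking $k=q^2$ in (17) gives (6), because the hypothesis of (6) says that $\lambda_{q^2}\ge\frac12$.

By (14), dephasing attains (5), and depolarising attains (4) and (6). If $\epsilon>1-1/k$, we use the attack with error $1-1/k$, which already leaks $\log k$.

Now let $\epsilon\le\frac12$ and $\lambda=\frac12$. Then (17) gives $Q\le c_{1/2}=h(\epsilon)-\frac12h(2\epsilon)$. As a function of $\epsilon$, this has second derivative $1/[(1-\epsilon)(1-2\epsilon)]>0$. It equals $0$ at $\epsilon=0$ and $\log2$ at $\epsilon=\frac12$, so it is at most $2\epsilon\log2$.

For the private capacity, purify a state of $MSG$ by $R$. The chain rule and purity give

$$I(M:A|G)=I(M:S|G)-I(M:E|R),\qquad I(M:S|R)=I(M:S|G).$$

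Applying (10) with side information $R$ yields $I(M:A|G)\ge\frac12I(M:S|G)-c_{1/2}$. Replacing one use at a time, as before, gives

$$I(M:A^\ell)\ge\mathbb E_T\,I(M:S_T)-\ell c_{1/2}.$$

Subtracting this from (15) gives $P\le2c_{1/2}$. $\square$

## III. Conclusion, discussion, and open questions

The reconstruction error, or equivalently the modified adversarial strength $\tilde C$ of [4], limits leakage through one function that does not depend on the size of the secret or of the shares. At a given error, depolarising the secret maximises all the adversary's entanglement-assisted Rényi capacities at once. Dephasing it maximises the classical capacity.

This gives a quantitative answer to the closing question of [4]. At any fixed error, the ordinary entanglement-assisted and classical capacities can grow as $2\epsilon\log q$ and $\epsilon\log q$. The quantum and private capacities remain bounded over all dimensions exactly when $\epsilon\le\frac12$.

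The worst-case definition of reconstructability is essential. Consider a channel that hands a fixed two-dimensional subspace to the adversary and preserves its orthogonal complement. Its infidelity on the maximally entangled input is $O(1/q)$, yet it leaks a whole qubit.

Some extremal problems remain open. We have not shown that Theorem 1 is tight when $e^x$ is not an integer. We have not found the maximal private capacity, nor the maximal quantum capacity for $\epsilon<\frac12(1-q^{-2})$. For fixed $q$ and sufficiently small $\epsilon$, the dimension-dependent bounds that follow from [12, 13] are stronger than (7). It would also be interesting to know whether qubit dephasing gives the exact optimal coefficient in Theorem 3.

## Appendix A: Supplemental Material

*Proof of Lemma 5.* By continuity we may assume that $W_0$ is invertible. With $w=1/v$, the function in the lemma is $\operatorname{tr}[(wW_0+W_1)^\beta]-\operatorname{tr}[(wW_0)^\beta]$. Its derivative in $w$ is

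$$\beta\operatorname{tr}W_0\big[(wW_0+W_1)^{\beta-1}-(wW_0)^{\beta-1}\big]. \tag{A1}$$

For $0<\beta<1$, the power $\beta-1$ is operator decreasing, so (A1) is nonpositive. For $1<\beta\le2$, it is operator increasing, so (A1) is nonnegative. For $\beta>2$, Jensen's inequality gives, for each unit eigenvector $e$ of $W_0$,

$$\langle e|(wW_0+W_1)^{\beta-1}|e\rangle\ge\langle e|wW_0+W_1|e\rangle^{\beta-1}\ge\langle e|(wW_0)^{\beta-1}|e\rangle .$$

So (A1) is again nonnegative. Since $w$ decreases as $v$ increases, the lemma follows. $\square$

*Proof of Theorem 3.* For a state $\xi$ and a traceless Hermitian $\Delta$ supported on the support of $\xi$, let

$$g_\xi(\Delta)=\int_0^\infty\operatorname{tr}\Big[\big((\xi+s)^{-1}\Delta\big)^2\Big]\,ds .$$

This is the second derivative of $-H$ at $\xi$ in the direction $\Delta$. When $D(\rho\|\sigma)$ is finite, which we may assume, Taylor's formula and Pinsker's inequality give

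$$D(\rho\|\sigma)=\int_0^1(1-\theta)\,g_{\sigma+\theta(\rho-\sigma)}(\rho-\sigma)\,d\theta,\qquad g_\xi(\Delta)\ge\|\Delta\|_1^2. \tag{A2}$$

We compare these integrals through the operator order, as in [22]. We use the fact that $\operatorname{tr}[(N\Delta)^2]\le\operatorname{tr}[(N'\Delta)^2]$ whenever $0\le N\le N'$.

Let $X_1,X_2,\dots$ be Kraus operators of the channel $\mathcal X$ in Lemma 4, and put $X_0=\mathbb 1$. Define the matrix $\Theta(\xi)_{ij}=\operatorname{tr}X_i\xi X_j^\dagger$, and write $\operatorname{dg}(a,b)=\operatorname{diag}(a,b,\dots,b)$. A complement of $\Lambda_u$ is

$$\hat\Lambda_u(\xi)=\operatorname{dg}(1-u,u)^{1/2}\;\Theta(\xi)\;\operatorname{dg}(1-u,u)^{1/2}.$$

Fix $\xi=\sigma+\theta(\rho-\sigma)$ with $0<\theta<1$. In block form,

$$\Theta:=\Theta(\xi)=\begin{pmatrix}1&m^\dagger\\ m&\Sigma\end{pmatrix},\qquad\Delta:=\Theta(\rho-\sigma)=\begin{pmatrix}0&b^\dagger\\ b&W\end{pmatrix},$$

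with $\operatorname{tr}\Sigma=1$ and $\operatorname{tr}W=0$. Let $g(u)=g_{\hat\Lambda_u(\xi)}(\hat\Lambda_u(\rho-\sigma))$. Rescaling the integration variable gives

$$g(u)=u\,\Psi\Big(\frac u{1-u}\Big),\qquad\Psi(r)=\int_0^\infty\operatorname{tr}\Big[\big((\Theta+\operatorname{dg}(rs,s))^{-1}\Delta\big)^2\Big]\,ds. \tag{A3}$$

We shall prove that, for $r=\epsilon/(1-\epsilon)$,

$$\Psi(r)\le\big(\log(1/\epsilon)+20\big)\,\Psi(1). \tag{A4}$$

This says that $g(\epsilon)\le\eta\,g(\frac12)$. By (A2), the relative entropy after $\hat\Lambda_\epsilon$ is then at most $\eta$ times the relative entropy after $\hat\Lambda_{1/2}$. Data processing on both sides gives (8).

Positivity of $\Theta$ implies $\Sigma\ge mm^\dagger$, and so $\|m\|\le1$. For any vector $(a,z)$ and any $y>0$, the Cauchy–Schwarz inequality gives

$$|a+m^\dagger z|^2+y\|z\|^2\ge\frac y{1+y}\big(|a+m^\dagger z|+\|z\|\big)^2\ge\frac y{1+y}|a|^2 .$$

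Hence

$$\Theta+\operatorname{dg}(0,y)\ge\operatorname{dg}\Big(\frac y{1+y},\,0\Big). \tag{A5}$$

For $s\le2$, we apply (A5) with $y=s$ and find

$$\Theta+\operatorname{dg}(s,s)\le(2+s)\big(\Theta+\operatorname{dg}(0,s)\big)\le4\big(\Theta+\operatorname{dg}(rs,s)\big).$$

This range therefore contributes at most $16\,\Psi(1)$ to $\Psi(r)$.

For $s\ge2$, write $s=y+y^2$ with $y\ge1$. Then (A5) gives

$$\Theta+\operatorname{dg}(rs,s)\ge\operatorname{dg}\Big(\frac{y(1+ry^2)}{1+y},\ y^2\Big).$$

This range contributes at most

$$2\|b\|^2\int_1^\infty\frac{(1+y)(1+2y)}{y^3(1+ry^2)}\,dy+\|W\|_2^2\int_1^\infty\frac{1+2y}{y^4}\,dy .$$

The second integral equals $\frac43$. The first is at most

$$\int_1^\infty\Big(\frac2{y(1+ry^2)}+\frac3{y^2}+\frac1{y^3}\Big)dy=\log\Big(1+\frac1r\Big)+\frac72=\log\frac1\epsilon+\frac72 .$$

Since $\Delta$ is traceless, Pinsker's bound in (A2) gives

$$2\|b\|^2+\|W\|_2^2=\|\Delta\|_2^2\le\tfrac12\|\Delta\|_1^2\le2g(\tfrac12)=\Psi(1).$$

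Adding the two ranges proves (A4). For a classical message, the mutual information is the average relative entropy from the conditional states to their mean, so (8) gives $I(M:E)\le\eta\,I(M:S)$.

For the lower bound, take the qubit dephasing attack, with $X_1=Z$. Let $\sigma=\mathbb 1/2$ and $\rho_\pm=(\mathbb 1\pm\gamma Z)/2$. At $\xi=\sigma$ we have $\Theta=\mathbb 1$, $b=\pm\gamma$ and $W=0$, while $g_\sigma(\rho_\pm-\sigma)=\gamma^2$. By (A3), as $\gamma\to0$ the ratio of output to input relative entropy tends to

$$2\epsilon\int_0^\infty\frac{ds}{(1+s)(1+rs)}\ \ge\ 2\epsilon\int_1^\infty\frac{dy}{y(1+ry)}=2\epsilon\log\frac1\epsilon .$$

A uniform bit that selects $\rho_+$ or $\rho_-$ gives the same limit for $I(M:E)/I(M:S)$. $\square$
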